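# Convex Approximations of Permutation-rank Models: A Sharp Threshold for Least Squares

Claude

*Autonomous unpublished manuscript*

**Abstract.** Shah, Balakrishnan and Wainwright proved that the matrices of permutation rank one are far from every convex set. They left open whether optimizing over a convex approximation can nevertheless be accurate. We study this question for least squares completion of an $n\times d$ matrix, $n\ge d$, whose entries are observed with probability $p$. First, we show that the tightest approximation fails. Least squares over the convex hull has worst-case error of exact order $(dp)^{-1/2}$, and every set within Frobenius distance $c\sqrt n$ of the hull obeys the same lower bound. Second, we show that this distance is sharp. For $p\le1/2$ we construct a convex set within distance $C\sqrt n$ of the hull on which least squares has error $O(\log d/(dp))$, the minimax rate up to one logarithm. Finally, we disprove the rate conjectured by the same authors for a two-step spectral estimator.

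## 1 Introduction

We work in the noisy matrix completion model of Shah, Balakrishnan and Wainwright [SBW17]. An unknown matrix $M^*\in[0,1]^{n\times d}$ generates a matrix $Y$ with independent entries. With probability $p$, the entry $Y_{ij}$ is a Bernoulli variable of mean $M^*_{ij}$. Otherwise it is missing and is recorded as $1/2$. By transposing, we take $n\ge d$. The recentered data and the noise are
$$Y'_{ij}=\tfrac12+\tfrac1p\big(Y_{ij}-\tfrac12\big),\qquad Z=Y'-M^*.$$
We write $\|\cdot\|$ for the Frobenius norm and $\mathbb B(r)$ for its centered ball of radius $r$. The error of an estimate $\widehat M$ is $\|\widehat M-M^*\|^2/(nd)$.

**Permutation rank:** The set $\mathbb C_{\rm PR}(1)$ consists of the matrices in $[0,1]^{n\times d}$ that become monotone in both indices after their rows and columns are reordered. The set $\mathbb C_{\rm PR}(\rho)$ consists of the sums of $\rho$ such matrices that remain in $[0,1]^{n\times d}$. For $\rho\le dp$, its minimax error lies between constant multiples of $\rho/(dp)$ and $\rho\log^{2.01}(nd)/(dp)$. On $\mathbb C_{\rm PR}(1)$, singular value thresholding attains $(dp)^{-1/2}$ [SBW17, Theorems 1 and 2].

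**Convex approximations:** The near-optimal estimator in [SBW17] solves a non-convex problem. A natural substitute is
$$\widehat M_{\mathbb K}\in\operatorname*{arg\,min}_{M\in\mathbb K}\|Y'-M\|^2\tag{1}$$
for a convex set $\mathbb K$. The first candidate is the polytope
$$\mathbb H=\operatorname{conv}\mathbb C_{\rm PR}(1).$$
Proposition 3 of [SBW17] shows that every convex set has squared Hausdorff distance at least of order $nd$ from $\mathbb C_{\rm PR}(1)$. As its authors point out, an optimizer over such a set might still land near $\mathbb C_{\rm PR}(1)$, and they leave this possibility open.

**Outline and main contributions:** Section 2.1 determines the worst-case error of least squares over $\mathbb H$, with a lower bound that extends to all nearby sets. Section 2.2 shows that slightly farther from $\mathbb H$ there is a convex set on which least squares is nearly minimax optimal. The two distances agree up to a constant factor. Section 3 contains the proofs, and Section 4 discusses what remains open. Appendix A gives a counterexample to a conjecture from the appendix of [SBW17].

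## 2 Main results on least squares over convex sets

The letters $c,C$ denote positive universal constants that may change between lines. In Sections 2 and 3, we assume that $d$ exceeds a universal constant and that
$$p\ge \log^7(nd)/d.\tag{2}$$
This is the sampling condition of [SBW17, Theorem 2].

### 2.1 The convex hull and its neighbors

**Theorem 1.** *(a) For every $M^*\in\mathbb C_{\rm PR}(1)$, with probability at least $1-(nd)^{-2}$,*
$$\frac1{nd}\|\widehat M_{\mathbb H}-M^*\|^2\le\frac C{\sqrt{dp}}.$$

*(b) There is a matrix $M^*\in\mathbb C_{\rm PR}(1)$ for which the following holds with probability at least $0.9$. Simultaneously for all closed sets $\mathbb K$ satisfying*
$$\mathbb H\subseteq\mathbb K+\mathbb B(c\sqrt n)\qquad\text{and}\qquad\mathbb K\subseteq(1+c)\mathbb H+\mathbb B(c\sqrt n),\tag{3}$$
*every solution of (1) satisfies*
$$\frac1{nd}\|\widehat M_{\mathbb K}-M^*\|^2\ge\frac c{\sqrt{dp}}.$$

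Thus exact optimization over the convex hull does no better in the worst case than singular value thresholding. The same is true of every convex relaxation that approximates all linear maximization problems over $\mathbb C_{\rm PR}(1)$ within a factor $1+c$.

**Source of the error:** The hard matrix has about $\sqrt{d/p}$ special columns, which we call *pins*. They force almost every term in a convex decomposition of $M^*$ to order the rows in nearly the same way. Points of $\mathbb H$ that respect the pins therefore have little freedom to fit the noise in the other columns. Overwriting the pins restores this freedom and gains more than it costs, so least squares moves away from $M^*$.

**Link to past work:** Least squares over the convex hull of a dictionary is known to be suboptimal for certain specially designed dictionaries; see Lecué and Mendelson [LM09] and Dai, Rigollet and Zhang [DRZ12, Proposition 2.2]. Those examples give no bound for $\mathbb H$. Our comparison of the noise that can be fitted near to and far from the truth follows the viewpoint of Chatterjee [Cha14].

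For square matrices with about $n^2$ observations, polynomial-time sorting methods attain $n^{-3/4}$ [MPW20] and $n^{-5/6}$ [PCV23], up to logarithms, in closely related sampling models. These rates are polynomially faster than that of the convex hull.

### 2.2 A near-optimal convex approximation

**Theorem 2.** *Suppose that $p\le1/2$ and $\rho\log d\le dp$. There is a compact convex set $\mathbb K_\rho\supseteq\mathbb C_{\rm PR}(\rho)$, depending only on $(n,d,p,\rho)$, such that for every $M^*\in[0,1]^{n\times d}$,*
$$\|\widehat M_{\mathbb K_\rho}-M^*\|\le\min_{M\in\mathbb C_{\rm PR}(\rho)}\|M-M^*\|+C\sqrt{\frac{\rho\,n\log d}{p}}\tag{4}$$
*with probability at least $1-4e^{-n}$. For $\rho=1$, the set can be chosen so that*
$$\mathbb H\subseteq\mathbb K_1\subseteq\mathbb H+\mathbb B(C\sqrt n).$$

On $\mathbb C_{\rm PR}(\rho)$ the error is thus at most $C\rho\log d/(dp)$. This answers the question of [SBW17] affirmatively, and it replaces their factor $\log^{2.01}(nd)$ by $\log d$. The set $\mathbb K_\rho$ is the convex hull of exponentially many balls, and we make no claim of computational efficiency.

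The balls must have unequal radii. A uniform thickening does not help, because the projection onto $\mathbb H+\mathbb B(r)$ is always within distance $r$ of the projection onto $\mathbb H$.

**The threshold:** Let $\mathcal R(\delta)$ be the infimum of the worst-case expected error of (1) on $\mathbb C_{\rm PR}(1)$, taken over closed convex sets within (unsquared) Hausdorff distance $\delta$ of $\mathbb H$. For $p\le1/2$, the two theorems and the minimax lower bound give
$$\mathcal R(\delta)\asymp\frac1{\sqrt{dp}}\quad\text{if }\delta\le c\sqrt n,\qquad\qquad\frac c{dp}\le\mathcal R(\delta)\le\frac{C\log d}{dp}\quad\text{if }\delta\ge C\sqrt n.$$
The order of the threshold does not depend on $p$. It is a vanishing fraction of the diameter $\sqrt{nd}$ of $\mathbb H$.

**Link to past work:** Bounding the error by the distance from the noise to a normal cone is standard; see Chandrasekaran and Jordan [CJ13]. In their analysis, enlarging the constraint set can only weaken the guarantee, whereas here an enlargement improves the rate. The $Q$-aggregation method [DRZ12] attains optimal rates for finite dictionaries by a convex program, but it changes the least squares criterion. Theorem 2 changes only the feasible set.

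We choose the radii by the classical variational construction of a power diagram with prescribed cell masses [AHA98]. Our concentration argument adapts Maurey's convex infimum-convolution method [Mau91] to two different product measures.

## 3 Proofs

The entries of $Z$ are independent and centered. From $pZ_{ij}=(Y_{ij}-\frac12)+p(\frac12-M^*_{ij})$ we get
$$|Z_{ij}|\le\frac1p,\qquad\mathbb E|Z_{ij}|\le1,\qquad\frac{M^*_{ij}(1-M^*_{ij})}p\le\mathbb EZ_{ij}^2\le\frac1{4p}.\tag{5}$$
We use Bernstein's inequality in the form $\mathbb P(S\ge\sqrt{2Vt}+bt)\le e^{-t}$. Here $S$ is a sum of independent centered variables bounded by $b$, with total variance at most $V$.

A *chain matrix* is a zero-one matrix whose row supports are nested. These are exactly the zero-one members of $\mathbb C_{\rm PR}(1)$. Writing a matrix as the integral of its level sets shows that $\mathbb H$ is their convex hull. We write $Q|_{I\times J}$ for $Q$ with all entries outside $I\times J$ set to zero. This operation preserves chain matrices.

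### 3.1 Proof of Theorem 1(a)

Define $\phi(x,y)=x^{3/4}y^{1/2}+x^{1/2}y^{3/4}$ and $\Delta=n\log^2(nd)/p$. By (2), we have $\Delta=o(n\sqrt{d/p})$ as $d\to\infty$.

**Lemma 1.** *Let $W\in\mathbb R^{n\times d}$ have independent centered entries, bounded by $1/p$ and of variance at most $v$. With probability at least $1-(nd)^{-2}$, both of the following hold.*

*(a) For all $I,J$, every chain matrix $Q$ supported on $I\times J$ satisfies*
$$|\langle W,Q\rangle|\le Cn\sqrt{dv}\;\phi(|I|/n,|J|/d)+C\Delta.$$

*(b) Every $M\in\mathbb H$ with average entry $\mu$ satisfies $|\langle W,M\rangle|\le Cn\sqrt{dv}\,\mu^{1/4}+C\Delta$.*

Since $M^*\in\mathbb H$, optimality gives $\|\widehat M_{\mathbb H}-M^*\|^2\le2\langle Z,\widehat M_{\mathbb H}-M^*\rangle$. By Lemma 1(b), the right side is at most $Cn\sqrt{d/p}$, which proves the claim.

**Proof of Lemma 1.** We first treat rectangles. For $a,b\ge1$, there are at most $e^h$ rectangles with $a$ rows and $b$ columns, where
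$$h=a\log(en/a)+b\log(ed/b)\ge\log(e^2nd).$$
Apply Bernstein's inequality with $t=4h$ and take a union bound over all rectangles. Outside an event of probability $(nd)^{-2}$, every rectangle sum is at most $\sqrt{8abvh}+4h/p$ in absolute value. Since $\log(e/x)\le2x^{-1/2}$ and $d\le n$, this is at most
$$4n\sqrt{dv}\,\phi(a/n,b/d)+4(a+b)\log(en)/p.\tag{6}$$

For (a), put $x=|I|/n$ and $y=|J|/d$. Order $J$ so that every row support of $Q$ is an initial segment. The binary expansion of its length splits each segment into dyadic intervals, with at most one interval of each length $2^k\le|J|$.

Fix $k$, and group the rows by the interval of length $2^k$ that they use. This gives at most $q=|J|/2^k$ rectangles, with disjoint row sets and disjoint column sets. By concavity, their values of $\phi$ sum to at most
$$q^{1/4}x^{3/4}(y/q)^{1/2}+q^{1/2}x^{1/2}(y/q)^{3/4}=q^{-1/4}\phi(x,y).$$
Their side lengths sum to at most $n+d$. Summing (6) over these rectangles and over $k$ proves (a).

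For (b), first take a chain matrix with average entry $\mu$. At most $\sqrt\mu\,n$ of its rows have more than $\sqrt\mu\,d$ ones. The other rows are supported on a common set of at most $\sqrt\mu\,d$ columns. Apply (a) to the two parts, using $\phi(\sqrt\mu,1)+\phi(1,\sqrt\mu)\le4\mu^{1/4}$. Jensen's inequality extends the bound to $\mathbb H$. ∎

### 3.2 Proof of Theorem 1(b)

Let $L$ be a large integer constant, chosen below, and set
$$\epsilon=L^{-4},\qquad\eta=L^{-9},\qquad m=\lfloor\eta d\rfloor.$$
In this subsection $C$ does not depend on $L$. The notation $o(\cdot)$ refers to $d\to\infty$ with $L$ fixed, uniformly in $n$ and $p$.

Let $v$ be the noise variance at an entry with $M^*_{ij}=\epsilon$. By (5), $\epsilon/(2p)\le v\le1/(4p)$. Define
$$G=n\sqrt{\epsilon vm},\qquad k=\Big\lfloor\frac G{50(L+1)n}\Big\rfloor.$$
For fixed $L$, we have $G\asymp n\sqrt{d/p}$. In particular $n+\Delta=o(G)$, $G=o(nd)$, $k\to\infty$ and $k=o(d)$.

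Partition the rows into a set $R_0$ of size $\lceil\epsilon n\rceil$ and sets $R_1,\dots,R_L$ of size at most $n/L$. Put $U_a=R_0\cup\dots\cup R_a$. Choose disjoint column sets $P_0,\dots,P_L$ of size $k$ (the pins, with union $P$) and $B$ of size $m$ (the bulk). Define
$$M^*_{ij}=\begin{cases}1&\text{if }j\in P_a\text{ and }i\in U_a\text{ for some }a,\\ \epsilon&\text{for all other entries with }j\in P\cup B,\\ 0&\text{if }j\notin P\cup B.\end{cases}$$
Both the rows and the columns are totally ordered entrywise, so $M^*\in\mathbb C_{\rm PR}(1)$.

The first of the next two lemmas shows that points near $M^*$ fit little noise. The second exhibits a point that fits much more.

**Lemma 2.** *Let $\kappa=\epsilon^3/(200(L+1))$. With probability $1-o(1)$, every $M\in(1+\epsilon)\mathbb H$ with $\|M-M^*\|^2\le\kappa G$ satisfies*
$$\langle Z,M\rangle\le(CL^{-1/4}+o(1))\,G.$$

**Lemma 3.** *With probability $1-o(1)$, there is a matrix $M^\dagger\in\mathbb H$ with*
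$$\langle Z,M^\dagger\rangle\ge(\tfrac1{20}-o(1))\,G\qquad\text{and}\qquad\|M^\dagger-M^*\|^2\le(\tfrac1{50}+o(1))\,G.$$

We first deduce the theorem. Fix $L$ so that $CL^{-1/4}\le0.01$ in Lemma 2. Least squares maximizes
$$F(M)=\langle Z,M\rangle-\tfrac12\|M-M^*\|^2$$
over $\mathbb K$. By (5) and Chernoff's bound, $\|Z\|^2\le nd/p$ with probability $1-o(1)$. Choose the constant $c\le\epsilon$ in (3) so small that $c\sqrt n\,\|Z\|\le0.01G$ on this event.

Lemma 3 gives $F(M^\dagger)\ge(0.04-o(1))G$. The set $\mathbb K$ contains a point within distance $c\sqrt n=o(\sqrt G)$ of $M^\dagger$. Hence
$$F(\widehat M_{\mathbb K})\ge(0.03-o(1))G.$$

Suppose that $\|\widehat M_{\mathbb K}-M^*\|^2\le\kappa G/2$. By (3), some point of $(1+\epsilon)\mathbb H$ lies within distance $c\sqrt n$ of $\widehat M_{\mathbb K}$, and Lemma 2 applies to it. Therefore
$$F(\widehat M_{\mathbb K})\le\langle Z,\widehat M_{\mathbb K}\rangle\le(0.02+o(1))G,$$
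which is a contradiction for large $d$. Thus $\|\widehat M_{\mathbb K}-M^*\|^2>\kappa G/2\ge cn\sqrt{d/p}$. None of the events used depends on $\mathbb K$, so the theorem follows.

**Proof of Lemma 2.** Write $M/(1+\epsilon)=\mathbb E_QQ$, where $Q$ is a random chain matrix. Its law may depend on $Z$, since all our noise bounds are uniform over $Q$.

*Step 1: the pins are respected on average.* Define the affine functionals
$$\ell_a(A)=\frac1k\sum_{j\in P_a}\Big[\frac1{|U_a|}\sum_{i\in U_a}(1-A_{ij})+\frac1n\sum_{i\notin U_a}A_{ij}\Big],\qquad0\le a\le L.$$
Let $\tau(A)$ be the average of $A$ over $R_0\times B$, and let $\mu(A)=\frac1{nd}\sum_i\sum_{j\notin B}A_{ij}$.

At the matrix $M^*/(1+\epsilon)$ we have $\ell_a\le2\epsilon$, $\tau\le\epsilon$ and $\mu=o(1)$. The Lipschitz constant of $\ell_a$ is at most $\sqrt{2/(\epsilon nk)}$, and $nk\ge G/(100(L+1))$. A displacement of norm $\sqrt{\kappa G}$ therefore changes $\ell_a$ by at most $\epsilon$. It changes $\tau$ and $\mu$ by $o(1)$, because $G=o(nd)$. Consequently
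$$\mathbb E_Q\ell_a(Q)\le3\epsilon,\qquad\mathbb E_Q\tau(Q)\le2\epsilon,\qquad\mathbb E_Q\mu(Q)=o(1).\tag{7}$$
By Lemma 1(b), the columns outside $B$ contribute $o(G)$ to $\langle Z,M\rangle$.

*Step 2: the pins order the rows.* Fix $Q$. For each $a$, choose a column of $P_a$ that minimizes the bracket in $\ell_a(Q)$, and let $V_a$ be its support. Then
$$|V_a\triangle U_a|\le n\ell_a(Q),\qquad|V_0\cap R_0|\ge(1-\ell_0(Q))|R_0|.$$
Define the set of exceptional rows $X=R_0\cup\bigcup_a(V_a\triangle U_a)$, and put $x=|X|/n$. By (7),
$$\mathbb E_Qx\le8L\epsilon.\tag{8}$$

Let $R_a'=R_a\setminus X$. From now on, $a$ ranges over those indices in $\{1,\dots,L\}$ for which $R'_a$ is non-empty. If $i\in R_a'$ and $i'\in R_{a'}'$ with $a<a'$, then $i\in V_a$ and $i'\notin V_a$. Since the row supports are nested, the support of row $i$ contains that of row $i'$. For the same reason, the support of every row in $V_0$ contains that of every row outside $X$.

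Let $T_a^-$ be the set of bulk columns in which all rows of $R_a'$ have a one. Let $T_a^+$ be the set of bulk columns in which some row of $R_a'$ has a one. We have shown that
$$T_{a'}^+\subseteq T_a^-\subseteq T_a^+\qquad\text{for }a<a'.$$
Hence the sets $J_a=T_a^+\setminus T_a^-$ are disjoint. Moreover, $Q$ equals one on $V_0\times\bigcup_aJ_a$. The fraction $t=\sum_a|J_a|/m\le1$ therefore satisfies $t(1-\ell_0(Q))\le\tau(Q)$. This gives $t\le\tau(Q)+\ell_0(Q)$, and so
$$\mathbb E_Qt\le5\epsilon.\tag{9}$$

*Step 3: bounding the noise on the bulk.* We have the exact decomposition
$$Q|_{[n]\times B}=\sum_a\mathbf 1_{R_a\times T_a^-}-\sum_a\mathbf 1_{(R_a\cap X)\times T_a^-}+Q|_{X\times B}+\sum_aQ|_{R_a'\times J_a}.\tag{10}$$

The inner product of $Z$ with the first sum is at most
$$S=\sum_{b=1}^L\sum_{j\in B}\Big|\sum_{i\in R_b}Z_{ij}\Big|.$$
Here $\mathbb ES\le m\sqrt{Lnv}\le G\sqrt{L\eta/\epsilon}=L^{-2}G$, and $\operatorname{Var}S\le nmv=o(G^2)$. Thus $S\le(L^{-2}+o(1))G$ with probability $1-o(1)$.

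For the remaining terms, apply Lemma 1(a) to $Z|_{[n]\times B}$, whose entries have variance at most $v$. The second sum and the third term in (10) are each a chain matrix supported on $X\times B$. Together they contribute at most
$$Cn\sqrt{vm}\,(x^{3/4}+\eta^{1/4})+C\Delta.$$
By concavity, the last sum contributes at most
$$Cn\sqrt{dv}\sum_a\phi\big(1/L,|J_a|/d\big)+CL\Delta\le Cn\sqrt{vm}\,\big(L^{-1/4}t^{1/2}+\eta^{1/4}\big)+CL\Delta.$$

Now average over $Q$, using (8), (9) and Jensen's inequality. The three quantities $(L\epsilon)^{3/4}$, $\eta^{1/4}$ and $L^{-1/4}\epsilon^{1/2}$ all equal $L^{-9/4}$, while $n\sqrt{vm}=L^2G$. The total is therefore at most $(CL^{-1/4}+o(1))G$. Multiplying by $1+\epsilon\le2$ completes the proof. ∎

**Proof of Lemma 3.** Let $T$ be a random subset of $B$ that contains each column independently with probability $2\epsilon$. We claim that if $w\in\mathbb R^B$ satisfies $\|w\|_2\le\sqrt\epsilon/5$ and $\|w\|_\infty\le\epsilon/5$, then
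$$\epsilon\mathbf 1+w=\mathbb E[f(T)\mathbf 1_T]\qquad\text{for some }f:2^B\to[0,1].\tag{11}$$

As $f$ varies, the right side ranges over a compact convex set with support function
$$u\mapsto\mathbb E\langle u,\mathbf 1_T\rangle_+=\epsilon\langle u,\mathbf 1\rangle+\tfrac12\mathbb E|\langle u,\mathbf 1_T\rangle|.$$
Let $T'$ be an independent copy of $T$, and let $D=T\triangle T'$. This set contains each column independently with probability $q=4\epsilon(1-2\epsilon)\ge2\epsilon$. Symmetrization and Khintchine's inequality give
$$\tfrac12\mathbb E|\langle u,\mathbf 1_T\rangle|\ge\tfrac14\mathbb E|\langle u,\mathbf 1_T-\mathbf 1_{T'}\rangle|\ge\frac{\mathbb E\|u_D\|_2}{\sqrt{32}}.$$
By the Cauchy–Schwarz and Jensen inequalities,
$$\mathbb E\|u_D\|_2\ge\sum_{j:\,w_j\ne0}q\,|u_jw_j|\;\mathbb E\big[\|w_D\|_2^{-1}\,\big|\,j\in D\big]\ge\frac{q\sum_j|u_jw_j|}{\sqrt{\|w\|_\infty^2+q\|w\|_2^2}}.$$
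The quantity under the square root is at most $q^2(\frac1{100}+\frac1{50})<q^2/32$. So the support function is at least $\langle u,\epsilon\mathbf 1+w\rangle$ for every $u$, which proves (11).

Let $Z_{i,B}$ denote the bulk part of row $i$ of $Z$. By Chernoff's bound and (2), with probability at least $1-2ne^{-vmp^2/8}=1-o(1)$ we have
$$vm/2\le\|Z_{i,B}\|_2^2\le2vm\qquad\text{for every }i.$$
Put $\lambda=\frac1{10}\sqrt{\epsilon/(vm)}$, and note that $\lambda/p=o(1)$. On the above event, (11) applies to each vector $w=\lambda Z_{i,B}$ and yields a function $f_i$.

Draw $T$. Then give row $i$ the support $P\cup T$ with probability $f_i(T)$, and the support $P$ otherwise. The result is always a chain matrix, so its mean $M^\dagger$ lies in $\mathbb H$. This mean equals $1$ on the pins, $\epsilon+\lambda Z_{ij}$ on the bulk, and $0$ elsewhere. Hence
$$\|M^\dagger-M^*\|^2\le n|P|+\epsilon n\le(\tfrac1{50}+o(1))G.$$
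The term $\lambda Z$ contributes at least $\lambda nvm/2=G/20$ to $\langle Z,M^\dagger\rangle$. The rest of $M^\dagger$ is deterministic, so its contribution is centered with variance at most $nd/p=o(G^2)$. ∎

### 3.3 Proof of Theorem 2

The next lemma assigns radii to an arbitrary finite family of matrices. The one after it supplies the families that we need.

**Lemma 4.** *Let $p\le1/2$, $A_1,\dots,A_N\in[0,1]^{n\times d}$ and $r_0\ge0$. Let $\pi_s=e^{-H_s}$, $s\in[N]$, be positive weights summing to one. There are radii $r_1,\dots,r_N$ with minimum $r_0$ such that the following hold.*

*(a) For all $s,s'$,*
$$r_{s'}-r_s\le C\sqrt{\frac{H_s}{nd}}\,\|A_s-A_{s'}\|+\frac{CH_s}{\sqrt{ndp}}.$$

*(b) Let $\mathbb K=\operatorname{conv}\bigcup_s(A_s+\mathbb B(r_s))$. For each $M^*\in[0,1]^{n\times d}$ and each $s$, with probability at least $1-4e^{-n}$,*
$$\|\widehat M_{\mathbb K}-M^*\|\le\|A_s-M^*\|+C\sqrt{(H_s+n)/p}+\max_{s'}r_{s'}.$$

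**Lemma 5.** *(a) For $\rho\le d$, the set $\mathbb C_{\rm PR}(\rho)$ contains a net whose squared radius and log-cardinality are both at most $C\rho n\log d$.*

*(b) For each integer $k\ge0$ with $4^k\le d$, the set $\mathbb C_{\rm PR}(1)$ contains a net of squared radius $9nd\,2^{-k}$ and log-cardinality at most $C(k+1)n$.*

For $\rho\ge2$, apply Lemma 4 to the net of Lemma 5(a), with uniform weights and with $r_0$ equal to the radius of the net. Then $\mathbb K\supseteq\mathbb C_{\rm PR}(\rho)$. Since $\rho\log d\le dp$, Lemma 4(a) bounds all radii by $C\sqrt{\rho n\log d}$. Lemma 4(b), applied at the net point nearest to $M^*$, gives (4).

For $\rho=1$, we use a family with several levels, counted with multiplicity. Let $k_*=\lfloor\log_4d\rfloor$. For $k\le k_*$, level $k$ is the net of Lemma 5(b). Level $k_*+1$ consists of the net of Lemma 5(a) together with all chain matrices, of which there are at most $d!\,(d+1)^n$.

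Give level $k$ total weight proportional to $2^{-k}$, spread uniformly, and take $r_0=0$. A member of level $k$ then has $H_s\le C(k+1)n$. If $k\ge1$, it lies within squared distance $18nd\,2^{-k}$ of a member of level $k-1$.

Start at a member of radius zero, descend through the levels to level zero, and then move to a member of maximal radius. Summing Lemma 4(a) along this path and using (2), we obtain
$$\max_sr_s\le C\sqrt n\sum_{k=0}^{k_*+1}\Big(\sqrt{(k+1)2^{-k}}+\frac{k+1}{\sqrt{dp}}\Big)\le C\sqrt n.$$
The family lies in $\mathbb H$ and contains all chain matrices, so $\mathbb H\subseteq\mathbb K\subseteq\mathbb H+\mathbb B(C\sqrt n)$. Lemma 4(b) again gives (4).

**Proof of Lemma 4.** Let $\xi$ be an auxiliary $n\times d$ matrix with independent entries. Each entry equals $\pm16/p$ with probability $p/4$ each, and is zero otherwise. Let
$$h(x)=\sup_{|u|\le1}\,(ux-u^2/2)$$
be the Huber function. We extend $h$ to matrices by summing over entries, and we put $h(Z,\mathcal D)=\inf_{z\in\mathcal D}h(Z-z)$.

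**Lemma 6.** *Suppose that $Z$ has independent centered entries with $|Z_{ij}|\le1/p$ and $\mathbb E|Z_{ij}|\le1$. With $\alpha=2^{-12}$, every non-empty closed convex set $\mathcal D$ satisfies*
$$\mathbb P(\xi\in\mathcal D)\cdot\mathbb E\exp\big(\alpha p\,h(Z,\mathcal D)\big)\le1.$$

*Choosing the radii.* Put $\Lambda=\frac16\sqrt{nd/p}$, and consider the convex function
$$\Psi(r)=\mathbb E\max_s\big(\langle\xi,A_s\rangle+\Lambda r_s\big)-\Lambda\sum_s\pi_sr_s.$$
It is unchanged when a constant is added to every $r_s$. Since $\mathbb E\xi=0$, it is at least $\Lambda\sum_s\pi_s(\max r-r_s)$. It therefore has a global minimizer with $\min r=r_0$.

For this minimizer, define the closed convex cells
$$\mathcal D_s=\big\{z:\ \langle z,A_s\rangle+\Lambda r_s\ge\langle z,A_{s'}\rangle+\Lambda r_{s'}\ \text{ for all }s'\big\}.$$
The right derivative of $\Psi$ in $r_s$ equals $\Lambda(\mathbb P(\xi\in\mathcal D_s)-\pi_s)$. It must be non-negative, so
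$$\mathbb P(\xi\in\mathcal D_s)\ge e^{-H_s}.\tag{12}$$
On the event in (12), we have $\langle\xi,A_s-A_{s'}\rangle\ge\Lambda(r_{s'}-r_s)$. The entries of $\xi$ are bounded by $16/p$ and have variance $128/p$. Comparing (12) with Bernstein's inequality proves (a).

*Locating the estimate.* For $\lambda$ in the probability simplex, write $A_\lambda=\sum_s\lambda_sA_s$ and $r_\lambda=\sum_s\lambda_sr_s$. The set $\mathbb K$ is the union of the balls $A_\lambda+\mathbb B(r_\lambda)$. Let $(\widehat A,\widehat r)$ be a pair $(A_\lambda,r_\lambda)$ that minimizes $\|Y'-A_\lambda\|-r_\lambda$. The corresponding ball contains the unique nearest point of $\mathbb K$ to $Y'$. Hence
$$\|\widehat M_{\mathbb K}-\widehat A\|\le\max r.\tag{13}$$

With probability at least $1-2e^{-ndp/8}\ge1-2e^{-n}$, between $ndp/2$ and $2ndp$ entries are observed. Since $p\le1/2$, each observed entry of $Y'$ is at distance at least $1/(4p)$ from $[0,1]$. On this event,
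$$\frac{\sqrt{ndp/2}}{4p}\le\|Y'-\widehat A\|\le\frac{\sqrt{2ndp}}{2p}+\frac{\sqrt{nd}}2.$$
Thus $t=\|Y'-\widehat A\|/\Lambda$ lies in $[1,7]$.

First-order optimality in the direction of vertex $s$, followed by the definition of $\mathcal D_s$, gives
$$\langle Y'-\widehat A,\widehat A-A_s\rangle\ge t\Lambda(r_s-\widehat r)\ge\langle tz,\widehat A-A_s\rangle\qquad\text{for all }z\in\mathcal D_s.$$
Substituting $Y'=M^*+Z$ and expanding the squares yields
$$\|\widehat A-M^*\|^2-\|A_s-M^*\|^2\le2\langle Z-tz,\widehat A-A_s\rangle-\|\widehat A-A_s\|^2\le2h(Z-tz).\tag{14}$$
The last step uses the fact that the entries of $\widehat A-A_s$ lie in $[-1,1]$.

The function $t\mapsto h(Z,t\mathcal D_s)$ is convex on $t>0$, because $\{(t,tz):t>0,\ z\in\mathcal D_s\}$ is a convex set. Also $h(7x)\le49h(x)$. Hence, for every $t\in[1,7]$,
$$h(Z,t\mathcal D_s)\le\max\big\{h(Z,\mathcal D_s),\ 49\,h(Z/7,\mathcal D_s)\big\}.$$
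Lemma 6 applies to both $Z$ and $Z/7$. By (12) and Markov's inequality, the right side is at most $49(H_s+n)/(\alpha p)$ with probability at least $1-2e^{-n}$. Together with (13) and (14), this proves (b). ∎

**Proof of Lemma 6.** Put $W=pZ$, $\zeta=p\xi$ and $w(x)=\alpha p\,h(x/p)$. For a finite convex function $f$ that is bounded below, define $f^\square(x)=\inf_y\{f(y)+w(x-y)\}$. We prove that, in every dimension,
$$\mathbb Ee^{f^\square(W)}\cdot\mathbb Ee^{-f(\zeta)}\le1.\tag{15}$$
This implies the lemma. Indeed, take $f$ to be $\alpha$ times the $\ell_1$ distance to $p\mathcal D$. Since $w$ is $\alpha$-Lipschitz in $\ell_1$, we have $f^\square(W)\ge\alpha p\,h(Z,\mathcal D)$. Also $\mathbb Ee^{-f(\zeta)}\ge\mathbb P(\xi\in\mathcal D)$.

*One dimension.* The function $g=f^\square$ is convex and $\alpha$-Lipschitz, and $g\le f$. After adding a constant to $f$, we may assume $g(0)=0$. Let $\sigma$ be a subgradient of $g$ at zero, so that $|\sigma|\le\alpha$. Then
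$$f(0)\ge\sup_x\{\sigma x-w(x)\}=\frac{p\sigma^2}{2\alpha}.$$
The convex function $\chi(x)=g(x)-\sigma x$ satisfies $0\le\chi(x)\le2\alpha|x|$. Put $\beta=\chi(1)+\chi(-1)$. By convexity,
$$\chi(W)\le\beta|W|\qquad\text{and}\qquad\chi(16)+\chi(-16)\ge16\beta.$$

For $|x|\le16$, we have $|g(x)|\le1$ and $g(x)^2\le2\sigma^2x^2+\chi(x)/2$. The inequality $e^y\le1+y+y^2$, valid for $|y|\le1$, then gives
$$e^{g(x)}\le1+\sigma x+2\sigma^2x^2+2\chi(x),\qquad e^{-g(x)}\le1-\sigma x+2\sigma^2x^2-\tfrac12\chi(x).$$
Since $\mathbb EW=0$ and $\mathbb EW^2\le\mathbb E|W|\le p$, the first bound yields
$$\mathbb Ee^{g(W)}\le1+2p(\sigma^2+\beta).$$
The second bound, together with $e^{-y}\le1-y/2$ on $[0,1]$, yields
$$\mathbb Ee^{-f(\zeta)}\le\Big(1-\frac p2\Big)\Big(1-\frac{p\sigma^2}{4\alpha}\Big)+\frac p4\big(2+1024\sigma^2-8\beta\big)\le1-256p\sigma^2-2p\beta.$$
The product of the two bounds is at most one.

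*Induction on the dimension.* Write $W=(W',W'')$ and $\zeta=(\zeta',\zeta'')$, where $W''$ and $\zeta''$ are the last coordinates. Put $f_y=f(\cdot,y)$ and
$$\Phi(y)=\log\mathbb Ee^{f_y^\square(W')}.$$
Partial minimization preserves convexity, so $\Phi$ is convex by Hölder's inequality. It is also finite and bounded below.

The induction hypothesis gives $\mathbb Ee^{-f_y(\zeta')}\le e^{-\Phi(y)}$. Moreover, $f^\square(x',z)\le f_y^\square(x')+w(z-y)$ for every $y$, so that $\mathbb Ee^{f^\square(W',z)}\le e^{\Phi^\square(z)}$. The left side of (15) is thus at most $\mathbb Ee^{\Phi^\square(W'')}\,\mathbb Ee^{-\Phi(\zeta'')}$. This is at most one by the one-dimensional case. ∎

**Proof of Lemma 5.** *Part (a).* We first bound the Gaussian width $\omega$ of the matrices in $[0,1]^{n\times d}$ that are monotone for fixed row and column orders. These are the convex combinations of zero-one staircases, so it suffices to treat staircases.

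View a staircase as a subset of the unit square, and overlay a $q\times q$ grid. The cells contained in the staircase form one of at most $4^q$ patterns, and its boundary cuts at most $2q$ cells. Two staircases with the same pattern are therefore at squared distance at most $4nd/q$. The metric entropy at radius $\delta\le\sqrt{nd}$ is thus at most $Cnd/\delta^2$. Distinct staircases are at distance at least one, so Dudley's entropy bound gives
$$\omega\le C\sqrt{nd}\,\log(nd)\le Cn\log d.$$

Now let $M\in\mathbb C_{\rm PR}(\rho)$. In each of its $\rho$ components, label each row by the integer part of $d$ times its sum. Replace every row by the smallest row with the same label. The rows of a component are ordered entrywise, so each of them moves by at most $1/d$ in $\ell_1$. Since $\rho\le d$, the matrix $M$ moves by at most $\sqrt n$ in Frobenius norm.

Each modified component is monotone for the row order given by its labels, with ties broken by index, and for some column order. There are at most $((d^2+1)^nd!)^\rho$ choices of all these orders.

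For each choice, the set of possible sums has Gaussian width at most $\rho\omega$. By Sudakov's inequality, its entropy at radius $\delta$ is at most $C\rho^2\omega^2/\delta^2$. Taking $\delta^2=\rho n\log d$ gives a cover of the required size. Its centers can be moved into $\mathbb C_{\rm PR}(\rho)$ at the cost of doubling the radius.

*Part (b).* Put $q=2^k$. Sort the matrix, and cut its rows and its columns into $q$ consecutive groups of nearly equal size. Replace the entries of each block by their minimum, rounded down to a multiple of $1/q$. The result lies in $\mathbb C_{\rm PR}(1)$.

Along each of the $2q-1$ block diagonals, the oscillations of the blocks sum to at most one. The $\ell_1$ error, and hence the squared Frobenius error, is therefore at most $2q\cdot4nd/q^2+nd/q=9nd/q$. There are at most $q^{n+d}(q+1)^{q^2}$ possible results. Since $q^2\le d\le n$, this proves the claim. ∎

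## 4 Discussion and future work

Hausdorff distance to the model does not predict how well least squares performs. After normalization, $\mathbb H$ and $\mathbb K_1$ are asymptotically equally far from $\mathbb C_{\rm PR}(1)$. Yet the error of the larger set is, up to a logarithm, the square of the error of the smaller one.

Three questions remain open.

1. Theorem 1 concerns $\rho=1$. We have not determined the error of least squares over $\operatorname{conv}\mathbb C_{\rm PR}(\rho)$ for larger $\rho$.
2. Theorem 2 uses $p\le1/2$ to keep the norm of the residual of a fixed order. We do not know whether a fixed convex set is nearly optimal for (1) when $p=1$.
3. We do not know whether a convex set that admits an efficient projection can beat the rate $(dp)^{-1/2}$. By Theorem 1, such a set must violate (3).

## Appendix A: The two-step estimator misses its conjectured rate

One can also apply least squares to a convex *subset* of $\mathbb C_{\rm PR}(1)$ chosen from the data. The two-step estimator of [SBW17, Appendix A.1] does this for $p=1$. It orders the rows and columns by the leading singular vectors of $Y$, and then fits a matrix that is monotone in these orders. Its authors conjecture that its expected error on $\mathbb C_{\rm PR}(1)$ is $O(\min\{n,d\}^{-1/2})$. This fails by an unbounded factor.

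**Proposition 1.** *For arbitrarily large $d$, there are $n\ge d$ and $M^*\in\mathbb C_{\rm PR}(1)$ for which the two-step estimator has expected error at least $c\log d/\sqrt d$.*

**Proof.** Let $d=16^J$ with $J$ large. Take disjoint column sets $C_k$ of size $2^k\sqrt d$ for $1\le k\le J$. Let $C_0$ consist of the remaining columns, so that $|C_0|\ge d/2$.

For $1\le k\le J$, give a fraction $2^{-k-1}$ of the rows type $k$, and give the remaining rows type $0$. A row of type $k$ equals $1/2$ on $C_0\cup\dots\cup C_k$ and zero elsewhere. This defines a matrix $M^*\in\mathbb C_{\rm PR}(1)$.

Fix $d$, and let $n\to\infty$ through multiples of $2^{J+1}$. Then $Y^\top Y/n$ converges in probability to an entrywise positive matrix $\Sigma$. Hence the leading right singular vector $\widehat v$ of $Y$ converges to the unit Perron vector $v$ of $\Sigma$. The estimator orders the rows by the scores $\langle Y_i,\widehat v\rangle$. With probability tending to one, all of these are within $1$ of the limiting scores $\langle Y_i,v\rangle$.

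The entries of $\Sigma$ on $C_0\times C_0$ are at least $1/4$, so its top eigenvalue is at least $d/8$. For $j\in C_k$ with $k\ge1$, row $j$ of $\Sigma$ has entries at most $2^{-k-1}$. The eigenvalue equation then gives
$$v_j\le4\cdot2^{-k}/\sqrt d.$$
Hence $C_k$ contributes between $0$ and $4$ to any limiting score, and $\sum_{j\notin C_0}v_j^2\le16/\sqrt d$. By symmetry, $v$ is constant on $C_0$. The centered contribution of $C_0$ to a limiting score therefore converges in law to $N(0,1/4)$ as $J\to\infty$.

Fix $k\ge1$, and let $\mu$ be the mean limiting score of a row of type $k-1$. This score, minus $\mu$, is the centered contribution of $C_0$ plus an independent symmetric variable. So it exceeds $\mu+5$ with probability at least a universal constant $c_0>0$, and it falls below $\mu-5$ with probability at least $c_0$. Since $C_k$ adds at most $4$, a row of type $k$ has limiting score below $\mu-1$ with probability at least $c_0$.

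By the law of large numbers, the following holds for every $k$ with probability tending to one. There are at least $c_02^{-k-2}n$ disjoint pairs of rows in which a row of type $k$ is ranked below a row of type $k-1$.

In each column of $C_k$, the true entries of such a pair are $1/2$ and $0$, while the fitted entries are weakly in the opposite order. This costs at least $1/8$ in squared error. The sets $C_k$ are disjoint, so the total squared error is at least
$$\sum_{k=1}^Jc_02^{-k-2}n\cdot\frac{2^k\sqrt d}8=\frac{c_0}{32}\,Jn\sqrt d.$$
Dividing by $nd$ and taking $n$ sufficiently large proves the claim. ∎
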